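\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On sharp smoothness thresholds in second-order sufficient conditions for factorable $C^1$ vector optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The second-order sufficient condition of Tuyen, Yao, Wen and Xiao for $C^1$ vector optimization contains an auxiliary hypothesis which confines the critical cone to a line. We determine when it can be removed for data that are composed of $C^{1,1}$ operations and univariate $C^{1,\alpha}$ operations and have finite Demyanov--Pevnyi derivatives in the critical directions. It can be removed for this class if and only if $\alpha\geqq 1/2$. If the univariate operations are semialgebraic, the threshold is $\sqrt2-1$. Below these thresholds we construct counterexamples for every system of gradients that has a Fritz John multiplier and a critical cone of dimension at least two.
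\end{abstract}

\section{Introduction and Preliminaries}

Second-order sufficient conditions are the usual means of certifying that a stationary point of a nonconvex problem is a solution. For $C^2$ data they can be checked one ray at a time: it is enough that some Lagrangian has a positive second derivative along each nonzero critical direction. For $C^1$ data the same test can be written with the derivative of Demyanov and Pevnyi \cite{DP}. Given a function $\phi$ differentiable at $\bar x\in\R^n$ and a vector $d\in\R^n$, this derivative is
\[
\phi''(\bar x;d):=\lim_{t\downarrow0}\frac{2}{t^2}\big[\phi(\bar x+td)-\phi(\bar x)-t\langle\nabla\phi(\bar x),d\rangle\big].
\]
Whenever we say that it \emph{exists}, we mean that the limit exists and is finite. It is easy to compute because it involves one ray only. For the same reason, it may overlook descent along a curve tangent to that ray.

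Ben-Tal and Zowe \cite{BZ} proved that the test is valid for unconstrained scalar $C^{1,1}$ problems, and Ginchev and Ivanov \cite{GI} added constraints. Jim\'enez and Novo \cite[Theorem 5.9]{JN} treated vector problems whose data have second-order Hadamard derivatives, in which the direction varies together with $t$. The two derivatives agree when the gradient is \emph{stable} at $\bar x$, that is, when $\nabla\phi(x)-\nabla\phi(\bar x)=O(\|x-\bar x\|)$; see \cite[Proposition 2.4]{JN}. Bedna\v r\'ik and Pastor \cite{BP} extended the scalar theory to $\ell$-stable functions, which among $C^1$ functions are again those with a stable gradient. Ivanov \cite{Iv} gave conditions for arbitrary functions, but in terms of derivatives of Hadamard type. Examples in \cite{GI,Iv} show that tests along rays can fail without stability.

Tuyen, Yao, Wen and Xiao \cite{TYWX} took a different route. They considered the problem
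\begin{align*}
&\min\nolimits_{\,\R^p_+}\ f(x):=(f_1(x),\dots,f_p(x))\tag{VP}\label{VP}\\
&\text{s.t.}\ \ x\in\mathcal F:=\{x\in X: g_i(x)\leqq0,\ i=1,\dots,m\},
\end{align*}
where $X\subset\R^n$ is open and all $f_j$, $g_i$ are of class $C^1$. They proved strict local efficiency of order $2$ from a multiplier condition (I) along rays and an auxiliary condition (II) on the gradients; both are recalled below. They also observed that (II) can be omitted for $C^{1,1}$ data but not for all $C^1$ data. Condition (II) is restrictive, since it holds only when the critical cone is a ray or a line.

Our aim is to find out how far this theorem can be freed from (II). Smoothness of the data alone gives nothing, as there are counterexamples for every non-Lipschitz modulus of continuity of the gradients. However, data are usually given by formulas in which the nonsmooth operations are functions of one variable, as in \cite[Example 2.1]{TYWX}. Such data are factorable in the spirit of McCormick \cite{Mc}. Suppose that the data are finite compositions of $C^{1,1}$ operations and univariate $C^1$ operations, and that their second-order derivatives exist in all critical directions. We prove the following.
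\begin{itemize}
\item If no operation outside $C^{1,1}$ is nested in another such operation, (II) is redundant.
\item For univariate operations of class $C^{1,\alpha}$, nested to any depth, (II) is redundant if and only if $\alpha\geqq1/2$.
\item For semialgebraic univariate operations of class $C^{1,\alpha}$, it is redundant if and only if $\alpha\geqq\sqrt2-1$.
\end{itemize}
These statements follow from exact conditions on pairs of nested operations, one for arbitrary moduli of continuity and one for power functions. The positive result contains \cite[Theorem 2.1]{TYWX}, and it applies to data that have neither stable gradients nor second-order Hadamard derivatives. The counterexamples show that, beyond these exact conditions, (II) cannot be replaced by any weaker assumption on the gradients at $\bar x$.

The main tool is a uniform convergence theorem for sums of ridge functions, modelled on Karamata's theorem on regular variation \cite{BGT}. Its proof uses the classical device of isolating one ridge function by finite differences; see \cite{Is}.

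The remainder of this section fixes the terminology. Section \ref{sec2} proves the sufficient conditions. Section \ref{sec3} constructs the counterexamples and derives the thresholds.

\medskip
We write $s_+:=\max\{s,0\}$ and $\Delta_hu(x):=u(x+h)-u(x)$, and $B(x,\delta)$ is the open Euclidean ball. Cones contain the origin. The letter $C$ stands for positive constants that may change from line to line.

\begin{definition}[see \cite{Ji}]
A point $\bar x\in\mathcal F$ is a \emph{local weak efficient solution} of \eqref{VP} if no $x\in\mathcal F$ near $\bar x$ satisfies $f_j(x)<f_j(\bar x)$ for all $j$. It is a \emph{strict local efficient solution of order $2$} if there is $c>0$ such that $(f(x)+\R^p_+)\cap B(f(\bar x),c\|x-\bar x\|^2)=\emptyset$ for all $x\in\mathcal F\setminus\{\bar x\}$ near $\bar x$.
\end{definition}

Fix $\bar x\in\mathcal F$. The \emph{active data} are the members of the family $\Phi$ formed by all $f_j$ and by those $g_i$ with $g_i(\bar x)=0$. The \emph{critical cone} is
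\[
\mathcal C(\bar x):=\{d\in\R^n:\langle\nabla\phi(\bar x),d\rangle\leqq0\ \ \forall\phi\in\Phi\}.
\]
The tangent cone $T(\mathcal F;\bar x)$ consists of all limits of $(x^k-\bar x)/t_k$ with $x^k\in\mathcal F$ and $t_k\to0^+$. Put
\[
V(\bar x):=\operatorname{span}\mathcal C(\bar x),\qquad \mathcal D(\bar x):=T(\mathcal F;\bar x)\cap\mathcal C(\bar x).
\]
For $d\in\mathcal C(\bar x)\setminus\{0\}$, the two conditions of \cite{TYWX} take the following form.
\begin{itemize}
\item[(I)] The derivatives $\phi''(\bar x;d)$, $\phi\in\Phi$, exist, and there are $\lambda_\phi\geqq0$, not all zero, with
\begin{equation}\label{mult}
\sum_{\phi\in\Phi}\lambda_\phi\nabla\phi(\bar x)=0,\qquad \sum_{\phi\in\Phi}\lambda_\phi\,\phi''(\bar x;d)>0.
\end{equation}
\item[(II)] The cone $W_d:=\{w:\langle\nabla\phi(\bar x),w\rangle\leqq0\text{ for all }\phi\in\Phi\text{ with }\langle\nabla\phi(\bar x),d\rangle=0\}$ contains no nonzero vector orthogonal to $d$.
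\end{itemize}
By \cite[Theorem 2.1]{TYWX}, if (I) and (II) hold at every $d\in\mathcal D(\bar x)\setminus\{0\}$, then $\bar x$ is a strict local efficient solution of order $2$.

\begin{lemma}\label{lemII}
Condition {\rm(II)} holds at $d\in\mathcal C(\bar x)\setminus\{0\}$ if and only if $\dim V(\bar x)=1$.
\end{lemma}
\begin{proof}
If $w\in W_d$, then $w+\tau d\in\mathcal C(\bar x)$ for large $\tau$. Hence $W_d=\mathcal C(\bar x)+\R d$. This cone meets $d^\perp$ only at $0$ exactly when $\mathcal C(\bar x)\subset\R d$.
\end{proof}

A \emph{modulus} is a continuous, nondecreasing, concave function $\omega\colon\R_+\to\R_+$ that vanishes at $0$ and only there. Then $\omega(t)/t$ is nonincreasing, so $\omega(ct)\leqq c\,\omega(t)$ for $c\geqq1$. A function $\sigma$ is of class $C^{1,\omega}$ if $\|\nabla\sigma(y)-\nabla\sigma(y')\|\leqq C\omega(\|y-y'\|)$. The choice $\omega(t)=t^\alpha$ gives $C^{1,\alpha}$, and every $C^1$ function is locally $C^{1,\omega}$ for some modulus.

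\begin{definition}
An ordered pair of moduli $(\omega,\varpi)$ is \emph{admissible} if
\[
\omega(t_k)\,\varpi(s_k)=o(t_k)\quad\text{whenever}\quad t_k\to0^+\ \text{ and }\ 0\leqq s_k=o(t_k).
\]
\end{definition}

Every admissible pair satisfies
\begin{equation}\label{prod}
\omega(t)\varpi(t)=O(t)\quad\text{as }t\downarrow0.
\end{equation}
Indeed, if $r_k:=\omega(t_k)\varpi(t_k)/t_k\to\infty$ along some $t_k\to0^+$, then $s_k:=t_k/r_k$ gives $\omega(t_k)\varpi(s_k)\geqq t_k$ for large $k$. It follows that, for $\alpha,\beta\in(0,1]$, the pair $(t^\alpha,t^\beta)$ is admissible if and only if $\alpha+\beta\geqq1$.

\begin{definition}
A \emph{factorization} of \eqref{VP} at $\bar x$ is a finite list $v_1,\dots,v_N$ of real functions defined near $\bar x$ that contains all active data and satisfies
\[
v_l(x)=x_l\quad(l\leqq n),\qquad v_l(x)=\sigma_l(z_l(x))\quad(l>n).
\]
Here the components of the map $z_l$ are among $v_1,\dots,v_{l-1}$, and the \emph{operation} $\sigma_l$ is $C^1$ near $z_l(\bar x)$. We write $i\prec l$ for the transitive closure of the relation ``$v_i$ is a component of $z_l$''. If $n<i\prec l$, we say that $\sigma_i$ is \emph{nested} in $\sigma_l$.

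The operation $\sigma_l$ is \emph{regular} if its gradient is stable at $z_l(\bar x)$, and \emph{singular} otherwise. For each singular $\sigma_l$ we fix a modulus $\omega_l$ such that $\sigma_l$ is $C^{1,\omega_l}$ near $z_l(\bar x)$.
\end{definition}

Sums, products and all other $C^{1,1}$ operations are regular. We shall use two classical results.

\begin{lemma}[Hoffman \cite{Ho}]\label{hoffman}
There is $C>0$ such that $\operatorname{dist}(x,\mathcal C(\bar x))\leqq C\max_{\phi\in\Phi}\langle\nabla\phi(\bar x),x\rangle_+$ for all $x\in\R^n$.
\end{lemma}

\begin{lemma}[Whitney \cite{Wh}]\label{whitney}
Let $u$ be continuous on a compact interval $\Lambda$, and let $|\Delta_h^Mu(s)|\leqq c$ whenever $h>0$ and $s,s+Mh\in\Lambda$. Then there is a polynomial $\pi$ of degree less than $M$ with $|u-\pi|\leqq C_M\,c$ on $\Lambda$, where $C_M$ depends only on $M$.
\end{lemma}

\section{Sufficient conditions for problems with factorable data}\label{sec2}

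We replace (II) by conditions on a factorization.
\begin{itemize}
\item[(A)] For each singular $\sigma_l$, the Jacobian $z_l'(\bar x)$ has rank at most one on $V(\bar x)$.
\item[(B)] If a singular $\sigma_i$ is nested in a singular $\sigma_l$, then $(\omega_i,\omega_l)$ is admissible.
\item[(P)] Each singular operation has the form $\sigma_l(s)=s_+^{\gamma_l}$ with $1<\gamma_l<2$, and $\gamma_i\gamma_l>2$ whenever a singular $\sigma_i$ is nested in a singular $\sigma_l$.
\end{itemize}
Condition (A) is automatic for univariate operations.

\begin{theorem}\label{main}
Let $\bar x\in\mathcal F$, and let \eqref{VP} have a factorization at $\bar x$ that satisfies either {\rm(A)} and {\rm(B)}, or {\rm(P)}. Suppose that for each $d\in\mathcal D(\bar x)\setminus\{0\}$ condition {\rm(I)} holds at $d$, and the derivatives $\phi''(\bar x;u)$, $\phi\in\Phi$, exist for all $u\in\mathcal C(\bar x)$ near $d$. Then $\bar x$ is a strict local efficient solution of order $2$ of \eqref{VP}.
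\end{theorem}

Until the end of the proof we take $\bar x=0$, and we write $\tilde v(x):=v(x)-v(0)-\langle\nabla v(0),x\rangle$. For a cone $K$, let $\mathcal S(K)$ be the vector space of continuous functions $E$, defined at the points of $K$ near $0$, such that $E(x)=O(\|x\|^2)$ and
\[
E(y^k)-E(x^k)=o(\|x^k\|^2)\quad\text{if}\quad x^k,y^k\in K,\ \ 0\ne x^k\to0,\ \ \|y^k-x^k\|=o(\|x^k\|).
\]
The space $\mathcal S(\R^n)$ contains the continuous functions that are $o(\|x\|^2)$ and those that are positively homogeneous of degree $2$. It also contains every $C^1$ function $E$ with $E(0)=0$ and $\nabla E(x)=O(\|x\|)$.

We shall show that $\tilde\phi\in\mathcal S(K)$ for suitable cones $K$ of critical directions. The first lemma describes the part of $\tilde\phi$ that may lie outside this space.

\begin{lemma}\label{expansion}
Let $v_1,\dots,v_N$ be a factorization at $0$, and put $V:=V(0)$.
\begin{itemize}
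\item[\rm(i)] Under {\rm(A)} and {\rm(B)}, the restriction of each $\tilde v_l$ to $V$ has, near $0$, the form
\begin{equation}\label{ridge}
F(x)=\sum_{r=1}^q\psi_r(\langle a_r,x\rangle)+E(x),
\end{equation}
where $a_r\in V$, the $\psi_r$ are continuous, $\psi_r(s)=o(s)$ as $s\to0$, and $E\in\mathcal S(V)$.
\item[\rm(ii)] Under {\rm(P)}, each $\tilde v_l$ is the sum of an element of $\mathcal S(\R^n)$ and finitely many continuous functions that are positively homogeneous of degrees in $(1,2)$.
\end{itemize}
\end{lemma}

\begin{proof}
We use induction on $l$. For $l\leqq n$ we have $\tilde v_l=0$. Let $l>n$, and write
\[
z_l(x)=\bar z+Ax+\zeta(x),\qquad \psi(y):=\sigma_l(\bar z+y)-\sigma_l(\bar z)-\langle\nabla\sigma_l(\bar z),y\rangle,
\]
where $\bar z:=z_l(0)$ and $A:=z_l'(0)$. The components of $\zeta$ are among $\tilde v_1,\dots,\tilde v_{l-1}$, and
\[
\tilde v_l(x)=\langle\nabla\sigma_l(\bar z),\zeta(x)\rangle+\psi(Ax+\zeta(x)).
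\]
The first term has the required form by induction. If $\sigma_l$ is regular, the second term has gradient $O(\|x\|)$ and so lies in $\mathcal S(\R^n)$.

Now let $\sigma_l$ be singular. Put $\omega(t):=t+\sum_i\omega_i(t)$, where the sum runs over the singular operations nested in $\sigma_l$. The chain rule, applied successively to the $v_i$ with $i\prec l$, gives $\nabla v_i(x)-\nabla v_i(0)=O(\omega(\|x\|))$. Therefore
\begin{equation}\label{zeta}
\|\zeta'(x)\|\leqq C\omega(\|x\|),\qquad\|\zeta(x)\|\leqq C\|x\|\,\omega(\|x\|).
\end{equation}

(i) By (B), the pair $(\omega,\omega_l)$ is admissible. We have
\[
\psi(Ax+\zeta(x))=\psi(Ax)+\langle\xi(x),\zeta(x)\rangle,\qquad \xi(x):=\int_0^1\nabla\psi(Ax+\theta\zeta(x))\,d\theta.
\]
By (A), there are $a\in V$ and a vector $b$ with $Ax=\langle a,x\rangle b$ for $x\in V$. Thus $\psi(Ax)$ is a term of the kind allowed in the sum in \eqref{ridge}. Put $E:=\langle\xi,\zeta\rangle$, and let $t:=\|x\|$ be small and $s:=\|y-x\|\leqq t$. Since $\nabla\psi(0)=0$ and $\zeta$ is Lipschitz, we have $\|\xi(x)\|\leqq C\omega_l(t)$ and $\|\xi(y)-\xi(x)\|\leqq C\omega_l(s)$. Together with \eqref{zeta}, this yields
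\[
|E(x)|\leqq Ct\,\omega(t)\omega_l(t),\qquad |E(y)-E(x)|\leqq Ct\,\omega(t)\omega_l(s)+Cs\,\omega(t)\omega_l(t).
\]
By admissibility and \eqref{prod}, the first bound is $O(t^2)$, and the second is $o(t^2)$ when $s=o(t)$. Hence $E\in\mathcal S(\R^n)$.

(ii) Here $\bar z=0$, because $\sigma_l$ is singular, and $\psi(s)=s_+^\gamma$ with $\gamma:=\gamma_l$. Let $\kappa$ be the least exponent of a singular operation nested in $\sigma_l$, with $\kappa:=2$ if there is none. Then $\kappa\gamma>2$. Taking $\omega_i(t)=t^{\gamma_i-1}$ in \eqref{zeta}, we get $\zeta(x)=O(\|x\|^\kappa)$. As $\psi'$ is H\"older continuous with exponent $\gamma-1$,
\[
\psi(Ax+\zeta(x))=(Ax)_+^\gamma+\gamma(Ax)_+^{\gamma-1}\zeta(x)+O(\|x\|^{\kappa\gamma}).
\]
Insert the decomposition of $\zeta$ given by the induction hypothesis. We obtain finitely many continuous, positively homogeneous terms of degree greater than $1$, and a continuous remainder that is $o(\|x\|^2)$. The remainder and the terms of degree at least $2$ belong to $\mathcal S(\R^n)$.
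\end{proof}

The next lemma is the uniform convergence theorem. The individual terms in \eqref{ridge} need not be $O(\|x\|^2)$, and they may cancel one another.

\begin{lemma}\label{uct}
Let $K$ be a convex cone with linear span $V$, and let $F$ have the form \eqref{ridge}. If $t^{-2}F(td)$ has a finite limit as $t\downarrow0$ for every $d\in K$, then $F\in\mathcal S(K)$.
\end{lemma}

\begin{proof}
For any function $G$, write $G_t(x):=t^{-2}G(tx)$. After deleting, rescaling and merging terms, we may assume that the $a_r$ are pairwise linearly independent unit vectors.

In Steps 1 and 2 we fix one term $(a,\psi)=(a_r,\psi_r)$ such that $\langle a,\cdot\rangle$ is positive somewhere on $K$. We show that, for small $\tau>0$,
\begin{equation}\label{split}
\psi=\chi+e,\qquad e\in\mathcal S(\R_+),\qquad \chi(0+)=\chi'(0+)=0,\qquad|\chi'''(\tau)|\leqq C/\tau.
\end{equation}

\noindent{\bf Step 1.} \emph{Isolating $\psi$.} The set of relative interior points $x$ of $K$ with $\langle a,x\rangle>0$ is nonempty and open in $V$. Take a closed ball of $V$ inside it. For small $t_0$, the functions $F_t$, $0<t\leqq t_0$, are continuous and pointwise bounded on this ball. By Baire's theorem they are uniformly bounded on a smaller ball $B$, with centre $u$ say. Replacing $B$ by a positive multiple and changing $t_0$, we may assume that $\langle a,u\rangle=1$ and that both $F_t$ and $E_t$ are uniformly bounded on $B$ for $0<t\leqq t_0$.

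Put $M:=q+2\geqq3$. Choose $w_1,\dots,w_M\in V$ with $\langle a,w_i\rangle=1$ for all $i$, such that each $a_{r'}$, $r'\ne r$, is orthogonal to at least one $w_i$. The operator $\Delta_{hw_i}$ annihilates every term whose vector $a_{r'}$ is orthogonal to $w_i$. Hence
\begin{equation}\label{isolate}
\Delta_h^M\psi_t(s)=\Delta_{hw_1}\cdots\Delta_{hw_M}(F_t-E_t)(su).
\end{equation}
Fix $\varepsilon>0$ so small that all points occurring on the right lie in $B$ when $s\in\Lambda:=[1,1+M\varepsilon]$ and $0\leqq h\leqq\varepsilon$. By Lemma \ref{whitney}, there are polynomials $\pi^t$ of degree less than $M$ such that
\begin{equation}\label{poly}
|\psi_t-\pi^t|\leqq C\quad\text{on }\Lambda,\qquad 0<t\leqq t_0.
\end{equation}

\noindent{\bf Step 2.} \emph{Proof of \eqref{split}.} Take a $C^\infty$ function $\varrho$ with compact support in $(0,\varepsilon)$ and integral $1$. Define
\[
e(\tau):=(-1)^M\tau^2\int\Delta_h^M\psi_\tau(1)\,\varrho(h)\,dh,\qquad e(0):=0,\qquad\chi:=\psi-e.
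\]
By \eqref{isolate}, $e(\tau)=O(\tau^2)$. Suppose that $\tau_k\to0^+$ and $\tau_k'/\tau_k\to1$. Then $F_{\tau'_k}-F_{\tau_k}\to0$ pointwise on $B$, because the limits along rays exist. Also $E_{\tau'_k}-E_{\tau_k}\to0$ pointwise on $B$, because $E\in\mathcal S(V)$. By \eqref{isolate} and dominated convergence, $(\tau_k')^{-2}e(\tau_k')-\tau_k^{-2}e(\tau_k)\to0$. Thus $e\in\mathcal S(\R_+)$.

When the $M$th difference is expanded, the term $\psi(\tau)$ cancels in $\chi$, and
\[
\chi(\tau)=\int\psi(\tau s)\Theta_0(s)\,ds,\qquad\Theta_0(s):=\sum_{j=1}^M\frac{(-1)^{j+1}}{j}\binom Mj\varrho\Big(\frac{s-1}{j}\Big).
\]
Substitute $y=\tau s$ and differentiate under the integral sign. This gives
\begin{equation}\label{deriv}
\tau^j\chi^{(j)}(\tau)=\int\psi(\tau s)\Theta_j(s)\,ds,\qquad j=0,1,2,\dots,
\end{equation}
where the $\Theta_j$ are smooth, supported in $\Lambda$, and determined by $\Theta_0$. Since $\psi(s)=o(s)$, we get $\chi(0+)=\chi'(0+)=0$.

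If $\psi$ is replaced by a polynomial of degree less than $M$, then $\chi$ becomes such a polynomial too. So \eqref{deriv} shows that $\Theta_M$ is orthogonal to these polynomials. By \eqref{poly},
\[
\tau^M\chi^{(M)}(\tau)=\tau^2\int(\psi_\tau-\pi^\tau)(s)\,\Theta_M(s)\,ds=O(\tau^2).
\]
Integrating $M-3$ times from a fixed positive point, we obtain $\chi'''(\tau)=O(1/\tau)$. This proves \eqref{split}.

\smallskip
\noindent{\bf Step 3.} \emph{Reassembling the terms.} Write $\psi_r(s)=\psi_r(s_+)+\psi_r(-(-s)_+)$. Discard the halves for which $\langle\pm a_r,\cdot\rangle_+$ vanishes on $K$. To the others apply \eqref{split}, with the pair $(a_r,\psi_r)$ or $(-a_r,\psi_r(-\,\cdot))$. Near $0$ in $K$ we get
\[
F=G+\sum_\nu e_\nu\circ\ell_\nu+E,\qquad G:=\sum_\nu\chi_\nu\circ\ell_\nu,
\]
where each $\ell_\nu$ is one of the functions $\langle\pm a_r,\cdot\rangle_+$.

Each $e_\nu\circ\ell_\nu$ lies in $\mathcal S(K)$. To see this, take $x^k,y^k$ as in the definition of $\mathcal S(K)$; it suffices to consider subsequences along which $\ell_\nu(x^k)/\|x^k\|$ converges. If the limit is zero, use $e_\nu(\tau)=O(\tau^2)$. If it is positive, then $\ell_\nu(y^k)/\ell_\nu(x^k)\to1$, and we use $e_\nu\in\mathcal S(\R_+)$. In particular, $G_t(d)$ stays bounded as $t\downarrow0$ for each $d\in K$.

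It remains to show that $G\in\mathcal S(K)$. For small $t$, the function
\[
s\longmapsto t^{-2}\chi_\nu(ts)-\tfrac12\chi_\nu''(t)s^2
\]
tends to zero together with its derivative as $s\downarrow0$. Its second derivative is $\chi_\nu''(ts)-\chi_\nu''(t)$, which by \eqref{split} has absolute value at most $C|\log s|$ on $(0,2]$. Since the logarithm is integrable, these functions are Lipschitz on $[0,2]$, uniformly in $t$. Put
\[
Q^t:=\tfrac12\sum_\nu\chi_\nu''(t)\,\ell_\nu^2,\qquad K_2:=\{x\in K:\|x\|\leqq2\}.
\]
Then the functions $G_t-Q^t$ vanish at $0$ and are uniformly Lipschitz on $K_2$. Hence $Q^t$ is pointwise bounded on $K_2$ as $t\downarrow0$. All $Q^t$ belong to one finite-dimensional space of Lipschitz functions on $K_2$, and on this space finitely many point evaluations define a norm. So the $Q^t$, and therefore the $G_t$, are uniformly Lipschitz on $K_2$ for small $t$. Taking $t=\|x\|$, we find $|G(x)|\leqq C\|x\|^2$ and $|G(y)-G(x)|\leqq C\|x\|\|y-x\|$ for small $x,y\in K$ with $\|y\|\leqq2\|x\|$. Thus $G\in\mathcal S(K)$.
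\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that the conclusion fails. Then there are $x^k\in\mathcal F\setminus\{0\}$ with $t_k:=\|x^k\|\to0$ and
\begin{equation}\label{bad}
\phi(x^k)-\phi(0)\leqq t_k^2/k,\qquad\phi\in\Phi.
\end{equation}
We may assume that $x^k/t_k\to d$. Dividing \eqref{bad} by $t_k$ shows that $d\in\mathcal D(0)\setminus\{0\}$.

Let $K$ be the convex cone generated by $\mathcal C(0)\cap B(d,\delta)$. It spans $V(0)$. If $\delta$ is small, then by positive homogeneity $\phi''(0;u)$ exists for all $u\in K$ and $\phi\in\Phi$. We claim that $\tilde\phi\in\mathcal S(K)$. Under (A) and (B), this follows from Lemmas \ref{expansion}(i) and \ref{uct}. Under (P), collect the terms of equal degree in Lemma \ref{expansion}(ii). Since $t^{-2}\tilde\phi(tu)$ is bounded as $t\downarrow0$ for $u\in K$, each collected term of degree less than $2$ vanishes on $K$, and the claim follows again.

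Let $y^k$ be the projection of $x^k$ onto $\mathcal C(0)$, and put $r_k:=\|x^k-y^k\|$. Then $r_k\leqq\|x^k-t_kd\|=o(t_k)$. So $y^k/t_k\to d$, and $y^k\in K$ for large $k$. By the claim,
\[
\tilde\phi(y^k)=\tilde\phi(t_kd)+o(t_k^2)=\tfrac12t_k^2\phi''(0;d)+o(t_k^2).
\]
As $\nabla\tilde\phi$ is continuous and vanishes at $0$, we also have $\tilde\phi(x^k)-\tilde\phi(y^k)=o(r_k)$. Thus \eqref{bad} becomes
\begin{equation}\label{key}
\langle\nabla\phi(0),x^k\rangle+\tfrac12t_k^2\phi''(0;d)\leqq o(t_k^2)+o(r_k),\qquad\phi\in\Phi.
\end{equation}
Lemma \ref{hoffman} now gives $r_k\leqq Ct_k^2+o(r_k)$. Hence $r_k=O(t_k^2)$, and the right side of \eqref{key} is $o(t_k^2)$. Multiply \eqref{key} by the multipliers from (I) and add. The gradient terms cancel. Dividing by $t_k^2$ and letting $k\to\infty$, we get $\sum_\phi\lambda_\phi\phi''(0;d)\leqq0$, which contradicts \eqref{mult}.
\end{proof}

\begin{remark}
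Theorem \ref{main} contains \cite[Theorem 2.1]{TYWX}. If $\mathcal D(\bar x)=\{0\}$, the first paragraph of the proof already gives a contradiction, with no factorization. Otherwise (II) means that $\dim V(\bar x)=1$, so the critical directions near $d$ are positive multiples of $d$. Regard each $\phi\in\Phi$ as a single operation applied to $x$. This factorization satisfies (A), and (B) is vacuous. In this sense, (A) imposes (II) on each singular operation separately.
\end{remark}

\begin{example}
Let $X=\R^3$, $\bar x=0$, and
\[
f_1(x)=x_3-\big|x_3-|x_1|^{3/2}\big|^{3/2},\qquad f_2(x)=x_1,\qquad g(x)=x_1^2+x_2^2-x_3.
\]
Both singular operations are $s\mapsto|s|^{3/2}$, so (A) and (B) hold. On $\mathcal C(0)=\{d:d_1\leqq0,\ d_3=0\}$ we have $f_1''(0;d)=f_2''(0;d)=0$ and $g''(0;d)=2\|d\|^2$. Thus (I) holds with the multipliers $(1,0,1)$, and $0$ is a strict local efficient solution of order $2$.

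Here (II) fails, since $\dim V(0)=2$. Moreover, for $d\in\mathcal C(0)$ and $u=d+(0,0,t^{1/4})$ we have $t^{-2}\tilde f_1(tu)\to-\infty$. So $f_1$ has no second-order Hadamard derivative in any critical direction, and \cite[Theorem 5.9]{JN} does not apply either.
\end{example}

\section{Sharpness of the sufficient conditions}\label{sec3}

We now show that none of (A), (B) and (P) can be relaxed. All counterexamples come from perturbations that derivatives along rays cannot detect.

\begin{definition}
A function $P\in C^1(\R^2)$ is a \emph{trap} if $P(td)=o(t^2)$ as $t\downarrow0$ for every $d\in\R^2$, while $P(y^k)\leqq-c\|y^k\|^2$ for some $c>0$ and some sequence $y^k\to0$ in $\R^2_+\setminus\{0\}$.
\end{definition}

A trap satisfies $P(0)=0$, $\nabla P(0)=0$ and $P''(0;d)=0$ for all $d$.

\begin{theorem}\label{traps}
\begin{itemize}
\item[\rm(a)] If the pair of moduli $(\omega,\varpi)$ is not admissible, there are $\eta\in C^{1,\omega}(\R)$ and $\sigma\in C^{1,\varpi}(\R)$ such that
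\[
P(x)=\sigma(x_2-\eta(x_1))-\sigma(x_2)
\]
is a trap.
\item[\rm(b)] Let $\kappa,\gamma>1$ and $\kappa\gamma\leqq2$, and let $M>(2-\gamma)/(\kappa-1)$ be an integer. Then
\[
P(x)=-\sum_{j=0}^M(-1)^j\binom Mj\big(x_2-j(x_1)_+^\kappa\big)_+^\gamma
\]
is a trap.
\item[\rm(c)] If $\omega$ is a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$, there is a trap of class $C^{1,\omega}$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with a remark on sums of bumps. Let $\omega$ be a modulus, let $U$ be smooth with compact support, and let $\rho_k\to0^+$. Suppose that the functions $u_k(x):=\rho_k\omega(\rho_k)U((x-c_k)/\rho_k)$ have pairwise disjoint supports. Then $\sum_ku_k$ is of class $C^{1,\omega}$. Indeed, the series converges uniformly together with its gradient, and at most two terms contribute at two given points. By concavity, each term satisfies
\[
\|\nabla u_k(x)-\nabla u_k(y)\|\leqq C\omega(\rho_k)\min\{1,\|x-y\|/\rho_k\}\leqq C\omega(\|x-y\|).
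\]
Fix a smooth function $b\geqq0$ on $\R$, supported in $[1,4]$, with $b(s)=s/3$ on $[2,3]$.

(a) There are $c>0$, $t_k\to0^+$ and $s_k=o(t_k)$ with $\omega(t_k)\varpi(s_k)\geqq ct_k$. Put $h_k:=t_k\omega(t_k)=o(t_k)$. Replacing $s_k$ by $\max\{s_k,h_k\}$, we may assume that $h_k\leqq s_k$. Passing to a subsequence, we may also assume that $4s_k<t_k$ and $t_{k+1}\leqq s_k/(k+4)$. Define
\[
\eta(s):=\sum_kh_k\,b(s/t_k),\qquad\sigma(s):=\sum_ks_k\varpi(s_k)\,b(s/s_k).
\]
By the remark, $\eta\in C^{1,\omega}$ and $\sigma\in C^{1,\varpi}$.

Let $y^k:=(3t_k,3s_k)$. We have $\eta(3t_k)=h_k\leqq s_k$, and $\sigma$ has slope $\varpi(s_k)/3$ on $[2s_k,3s_k]$. Hence
\[
P(y^k)=-\tfrac13h_k\varpi(s_k)\leqq-\tfrac13c\,t_k^2,\qquad\|y^k\|\leqq4t_k.
\]

Now fix $d\in\R^2$. If $d_1\leqq0$, then $\eta(td_1)=0$. If $d_2\leqq0$, both arguments of $\sigma$ in $P(td)$ are nonpositive. In either case $P(td)=0$ for all $t>0$. Let $d_1,d_2>0$. Then $P(td)=0$ unless $td_1\in[t_k,4t_k]$ for some $k$. For such $t$ we have $\eta(td_1)=o(t_k)$. So for large $k$ both arguments of $\sigma$ lie in $[c_1t_k,c_2t_k]$, where $c_1,c_2>0$ depend only on $d$. For large $k$ this interval is contained in $(4s_k,s_{k-1})$, where $\sigma$ vanishes. Thus $P(td)=0$ for all small $t$.

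(b) Again $P(td)=0$ if $d_1\leqq0$ or $d_2\leqq0$. Let $d_1,d_2>0$ and let $t$ be small. Up to sign, $P(td)$ is an $M$th difference of $s\mapsto s^\gamma$ with step $(td_1)^\kappa$ and nodes in $[td_2/2,td_2]$. Therefore
\[
P(td)=O(t^{\kappa M}t^{\gamma-M})=o(t^2).
\]
On the other hand, $P(t,t^\kappa)=-t^{\kappa\gamma}\leqq-t^2$ for $0<t\leqq1$.

(c) Put $s_k:=5^{-k}$ and $t_k:=(s_k\omega(s_k))^{1/2}$, so that $s_k=o(t_k)$. By the remark,
\[
P(x):=-\sum_ks_k\omega(s_k)\,b\big((x_1-t_k)/s_k\big)\,b(x_2/s_k)
\]
is of class $C^{1,\omega}$. On the support of the $k$th term we have $0<x_2/x_1\leqq4s_k/t_k$. So each ray from the origin meets only finitely many of these supports, and $P$ vanishes on an initial segment of it. Finally, $P(t_k+3s_k,3s_k)=-t_k^2$.
\end{proof}

A trap can be inserted into every smooth problem that violates (II).

\begin{theorem}\label{insert}
Let $\bar x\in\mathcal F$, let the active data be of class $C^2$, and let $\dim V(\bar x)\geqq2$. For every trap $P$ there are $\theta>0$ and a linear map $L\colon\R^n\to\R^2$ with the following property. Adding $\theta P(L(x-\bar x))$ to each $\phi\in\Phi$ leaves $\phi(\bar x)$, $\nabla\phi(\bar x)$ and all $\phi''(\bar x;d)$, $d\in\R^n$, unchanged, but $\bar x$ is not a local weak efficient solution of the new problem.
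\end{theorem}

\begin{proof}
The values and derivatives at $\bar x$ are unchanged for any $\theta$ and $L$, because $P$ is a trap. Choose linearly independent $u^1,u^2\in\mathcal C(\bar x)$, and choose $L$ with $Lu^1=(1,0)$ and $Lu^2=(0,1)$. Let $y^k$ and $c$ be as in the definition of a trap, and put $w^k:=y^k_1u^1+y^k_2u^2\in\mathcal C(\bar x)$. By Taylor's formula,
\[
\phi(\bar x+w^k)+\theta P(Lw^k)-\phi(\bar x)\leqq(C-\theta c)\|y^k\|^2,\qquad\phi\in\Phi,
\]
for large $k$, with $C$ independent of $\theta$. Take $\theta>C/c$. The inactive constraints still hold near $\bar x$. So for large $k$ the points $\bar x+w^k$ are feasible for the new problem and strictly improve every objective.
\end{proof}

\begin{remark}
Suppose that the smooth problem satisfies (I) at every nonzero critical direction. Then so does the new one, and all hypotheses of Theorem \ref{main} hold except the one on the factorization.

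With the trap (a), condition (A) holds, and the only nested pair of singular operations has the moduli $(\omega,\varpi)$. Hence no further pair of moduli can be allowed in (B). With the trap (b), all nested pairs have the exponents $(\kappa,\gamma)$, so no further pair of exponents can be allowed in (P). With the trap (c), there is a single singular operation, and its argument has rank two on $V(\bar x)$. So the rank in (A) cannot be raised for any non-Lipschitz modulus.
\end{remark}

We say that (II) is \emph{redundant} for a class of problems if, throughout the class, condition (I) at every $d\in\mathcal C(\bar x)\setminus\{0\}$ implies that $\bar x$ is a strict local efficient solution of order $2$.

\begin{corollary}\label{thresholds}
Let $0<\alpha<1$, and consider problems that have a factorization at $\bar x$ whose singular operations are univariate.
\begin{itemize}
\item[\rm(i)] For the class in which no singular operation is nested in another, {\rm(II)} is redundant.
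\item[\rm(ii)] For the class in which the singular operations are $C^{1,\alpha}$, {\rm(II)} is redundant if and only if $\alpha\geqq1/2$.
\item[\rm(iii)] For the class in which they are $C^{1,\alpha}$ and semialgebraic, {\rm(II)} is redundant if and only if $\alpha\geqq\sqrt2-1$.
\end{itemize}
Below either threshold, prescribe any gradients at $\bar x$ that admit a nonzero nonnegative solution of the equation in \eqref{mult} and give $\dim V(\bar x)\geqq2$. Then the class contains a problem with these gradients for which {\rm(I)} holds at all nonzero critical directions and $\bar x$ is not a local weak efficient solution.
\end{corollary}

\begin{proof}
Assertion (i) and the ``if'' part of (ii) follow from Theorem \ref{main} under (A) and (B).

Let $\sigma$ be semialgebraic and $C^{1,\alpha}$ near $s_0$. By Puiseux's theorem, each function $s\mapsto\sigma(s_0\pm s)$ is, for small $s\geqq0$, a convergent power series in $s^{1/q}$ for some integer $q$. Apart from the affine part, all its exponents are at least $1+\alpha$. The terms with exponents at least $2$ sum to a function with bounded second derivative. Hence $\sigma(s_0+s)$ is, near $s=0$, a $C^{1,1}$ function plus a finite linear combination of functions $(\pm s)_+^\gamma$ with rational $\gamma\in[1+\alpha,2)$. If $\alpha\geqq\sqrt2-1$, these rational exponents exceed $\sqrt2$. Decomposing every singular operation in this way, we obtain a factorization that satisfies (P). This proves the ``if'' part of (iii).

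Finally, let $a_\phi$ be the prescribed gradients. The data $\phi(x)=\langle a_\phi,x-\bar x\rangle+\|x-\bar x\|^2$ satisfy (I) at every nonzero critical direction, and we apply Theorem \ref{insert} to them. If $\alpha<1/2$, we use the trap (a) with $\omega(t)=\varpi(t)=t^\alpha$. If $\alpha<\sqrt2-1$, we use the trap (b) with a rational $\kappa=\gamma\in[1+\alpha,\sqrt2)$.
\end{proof}

\begin{example}\label{explicit}
The choice $\kappa=\gamma=7/5$, $M=2$ gives the function
\[
f(x)=x_1^2+x_2^2-(x_2)_+^{7/5}+2\big(x_2-(x_1)_+^{7/5}\big)_+^{7/5}-\big(x_2-2(x_1)_+^{7/5}\big)_+^{7/5}.
\]
It satisfies $\nabla f(0)=0$ and $f''(0;d)=2\|d\|^2$ for all $d\in\R^2$. Yet $f(t,t^{7/5})=t^2+t^{14/5}-t^{49/25}<0$ for small $t>0$. By Theorem \ref{main}, no formula of any length built from smooth operations and $s\mapsto s_+^{17/12}$ behaves in this way, because $17/12>\sqrt2$.
\end{example}

\begin{remark}
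The idea of nesting two powers comes from the function $|x_2-|x_1|^{4/3}|^{3/2}$ in \cite[Example 2]{Iv}; compare also \cite[Example 4]{GI}. The product of its exponents is exactly $2$. Its second-order quotients tend to $+\infty$ in every direction off the first axis, so it does not satisfy (I). The higher-order difference in Theorem \ref{traps}(b) is what makes all the derivatives finite.
\end{remark}

We finish with two examples on the differentiability hypothesis of Theorem \ref{main}. In both, the singular operations are univariate and not nested. The first shows that existence of the derivatives on $\mathcal D(\bar x)$ alone, which suffices under (II), is not enough in general.

\begin{example}
On $\R^2$ let
\[
f(x)=x_1^2+|x_1|^{3/2}-|x_1+x_2|^{3/2},\qquad g(x)=(x_2^3-x_1^4)^2.
\]
Then $\mathcal F=\{x:x_2=|x_1|^{4/3}\}$ and $\mathcal D(0)=\R\times\{0\}$. For $d\in\mathcal D(0)\setminus\{0\}$ we have $f''(0;d)=2d_1^2$ and $g''(0;d)=0$, so (I) holds with the multipliers $(1,0)$. However, $f(t,t^{4/3})=-\frac32t^{11/6}(1+o(1))<0$ as $t\downarrow0$.
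\end{example}

The second shows that the limit in the Demyanov--Pevnyi derivative cannot be replaced by positive and finite lower and upper limits.

\begin{example}
Let $\vartheta\colon\R\to[0,1]$ be smooth and supported in $[-1,1]$, with $\vartheta(0)=1$. For $k\geqq2$ put $t_k:=2^{-k^2}$, $c_{1k}:=t_k$ and $c_{2k}:=(1+1/k)t_k$. Define
\[
\psi_i(s):=s^2\sum_{k\geqq2}\vartheta\big(k^2(s-c_{ik})/t_k\big),\qquad f(x):=Q(x)-\psi_1(x_1)-\psi_2(x_2),
\]
where $Q(x):=(x_1-x_2)^2+\frac34\|x\|^2$. The terms of $\psi_i$ have disjoint supports, and $\psi_i'=O(k^2t_k)$ on the $k$th one. So $\psi_i\in C^1(\R)$ and $0\leqq\psi_i(s)\leqq s^2$.

Suppose that $x\to0$ with $\psi_1(x_1)\psi_2(x_2)\ne0$. If $x_1$ and $x_2$ lie in supports with the same index $k$, then $x_2/x_1=1+1/k+O(1/k^2)$. If the indices differ, then $|\log(x_2/x_1)|\to\infty$. Hence, on an initial segment of any ray, at most one of $\psi_1(x_1)$ and $\psi_2(x_2)$ is nonzero at each point. The forms $Q(x)-x_1^2$ and $Q(x)-x_2^2$ are positive definite, so
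\[
0<\liminf_{t\downarrow0}t^{-2}f(td)\leqq\limsup_{t\downarrow0}t^{-2}f(td)<\infty\qquad\forall d\ne0.
\]
Nevertheless $f(c_{1k},c_{2k})\leqq(k^{-2}-\frac12)t_k^2<0$, and $0$ is not a local minimizer.
\end{example}

\end{document}
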